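\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\LS}{LS}

\title{Inapproximability of VC Dimension and\\ Littlestone's Dimension without PCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of approximating the VC Dimension and Littlestone's Dimension of a concept class presented by its incidence matrix. Manurangsi and Rubinstein (COLT 2017) showed that, under the randomized Exponential Time Hypothesis, it takes $N^{\log^{1-o(1)}N}$ time to approximate the former within $1/2+o(1)$, or the latter within some constant. We derive both results from one short, deterministic reduction from 3SAT, which uses no PCP theorem. The same proof improves the factor for Littlestone's Dimension to $1/2+o(1)$.
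\end{abstract}

\section{Introduction}

How much data does it take to learn a concept from a known class? In the PAC model the answer is governed by the VC Dimension of the class~\cite{VC71}. In online learning, where one counts mistakes, it is given by Littlestone's Dimension~\cite{Lit88}. It is therefore natural to ask how quickly these two numbers can be estimated.

Suppose that the universe $\cU$ and the class $\cC$ are written out as an incidence matrix, and let $N=|\cU|+|\cC|$. Neither dimension exceeds $\log|\cC|$, and exhaustive search finds both in time $N^{O(\log N)}$. Manurangsi and Rubinstein~\cite{MR17} proved that, under the randomized Exponential Time Hypothesis (ETH), little time can be saved by settling for an approximation. Their lower bound applies to the factor $1/2+o(1)$ for VC Dimension, and to the factor $1-\varepsilon$, for a small constant $\varepsilon>0$, for Littlestone's Dimension.

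We give an elementary proof of both of their theorems, in the following stronger form. Here Almost-ETH is the weakening of ETH that excludes only $2^{O(n^{1-c})}$-time algorithms for 3SAT, for every constant $c>0$.

\begin{theorem}[VC Dimension]\label{thm:vc}
Under ETH, and even under Almost-ETH, every $(1/2+o(1))$-approximation algorithm for VC Dimension takes time $N^{\log^{1-o(1)}N}$. The randomized versions of the hypotheses give the same bound for randomized algorithms.
\end{theorem}

\begin{theorem}[Littlestone's Dimension]\label{thm:ls}
Theorem~\ref{thm:vc} holds for Littlestone's Dimension as well, with the same factor $1/2+o(1)$.
\end{theorem}

As in~\cite{MR17}, the $o(1)$ in the factor is a particular function tending to zero; $1/\log\log N$ will do. Explicit running times appear in Section~\ref{sec:main}.

\subsection{Discussion}

The proof in~\cite{MR17} starts from the almost-linear, low-error PCP of Moshkovitz and Raz~\cite{MR10}. It partitions the resulting Label Cover instance into blocks, tests random matchings between the blocks, and shows by a concentration argument that no large partial assignment passes many tests. Littlestone's Dimension then needs a second, longer reduction, with a gadget that controls the order of the elements in a mistake tree.

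None of these steps is needed below. We start from an arbitrary 3CNF formula, which need not be sparse or have any gap. Besides basic linear algebra, we use only the Cauchy--Schwarz inequality and the fact that a nonzero polynomial of degree $d$ has at most $d$ roots. The reduction is deterministic, which supplies the derandomization asked for in~\cite{MR17}.

ETH itself was reported to be false in 2026 (see~\cite{MIT26}), and recent lower bounds have been based on Almost-ETH instead, e.g.~\cite{KM26}. This is why we state the theorems under both hypotheses. Our argument makes no use of that development. Its content is an unconditional reduction (Theorem~\ref{thm:red}) of size $2^{n^{1/2+o(1)}}$, the same scale as in~\cite{MR17}.

\subsection{Techniques}

We keep two ideas from~\cite{MR17}. Each element and each concept is described by about $\sqrt n$ bits, as in birthday repetition~\cite{AIM14}. Also, each concept carries a set $H$ that determines which constraints it tests. The gap, however, now comes from two error-correcting codes.

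\paragraph{VC Dimension.}
Write the assignment as a $\sqrt n\times\sqrt n$ matrix, and encode each row with a Reed--Solomon code of length $k$, somewhat larger than $\sqrt n$. An element proposes one column of the encoded matrix, so a small fraction of the $k$ columns already determines a whole assignment. If the formula is unsatisfiable, this assignment violates a clause, though possibly only one.

To make one violation count, we associate with each clause $j$ a codeword $D_j\subseteq[k]$ of a binary code. A set $H\subseteq[k]$ tests clause $j$ when it differs from $D_j$ in noticeably more than half of the positions. By the list-decoding bound each $H$ tests only a few clauses, so a concept can afford to store all the rows that they touch. On the other hand, one violated clause confines all usable sets $H$ to a Hamming ball of radius about $k/2$. This use of list decoding to obtain the factor $1/2$ is due to Mossel and Umans~\cite{MU02}.

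\paragraph{Littlestone's Dimension.}
Each of our concepts is the conjunction of two conditions: the column index lies in $H$, and a certain vector lies in a linear subspace. The subspace has dimension $O(\sqrt n)$, so an online learner can handle it with $O(\sqrt n)$ mistakes by keeping the span of positive examples. This is negligible compared with $k$, in whatever order the elements arrive. Hence no ordering gadget is required.

\subsection{Related Work}

Linial, Mansour and Rivest~\cite{LMR91} gave the quasi-polynomial algorithm for VC Dimension. Papadimitriou and Yannakakis~\cite{PY96} showed that the exact problem is $\mathsf{LOGNP}$-complete, and Frances and Litman~\cite{FL98} transferred the hardness to Littlestone's Dimension.

After~\cite{MR17}, Manurangsi~\cite{Man23} found a short randomized reduction from a gap version of unbalanced Biclique, which rules out every constant factor and more. Under ETH, that route relies on Dinur's PCP~\cite{Din07} and on the Biclique reduction of Chalermsook et al.~\cite{CCK20}, and for constant factors it gives a time bound of only $N^{\log^{1/3-o(1)}N}$. It reaches $N^{\Omega(\log N)}$ under a strong planted clique hypothesis. Thus it is incomparable with Theorem~\ref{thm:vc}. We follow~\cite{Man23} in treating the two dimensions together: completeness is proved for VC Dimension, and soundness by a two-stage online learner.

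The closest work in technique is that of Mossel and Umans~\cite{MU02}. For classes described by circuits, they used list-decodable codes to show that approximating VC Dimension within $1/2+\varepsilon$ is $\Sigma_3^p$-hard. Our other ingredients also have precedents. Encoding the rows of a $\sqrt n\times\sqrt n$ array by polynomials is familiar from the communication protocol of Aaronson and Wigderson~\cite{AW09}, which Abboud, Rubinstein and Williams~\cite{ARW17} applied to fine-grained inapproximability. Learning by spans is an instance of the closure algorithm; see Helmbold, Sloan and Warmuth~\cite{HSW90}. Our contribution is to combine these tools into a small explicit class with a direct mistake-bound analysis.

\section{Preliminaries}

Logarithms are in base two, $[k]=\{1,\dots,k\}$, and $\sd$ denotes symmetric difference. A concept class $\cC$ is a family of subsets, called concepts, of a finite universe $\cU$. The \emph{label} of an element under a concept is $1$ if the concept contains it, and $0$ otherwise.

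\begin{definition}[VC Dimension~\cite{VC71}]
The class $\cC$ \emph{shatters} $S\subseteq\cU$ if $\{S\cap C: C\in\cC\}$ contains all subsets of $S$. We write $\VC(\cC,\cU)$ for the maximum size of a shattered set.
\end{definition}

\begin{definition}[Littlestone's Dimension~\cite{Lit88}]
Consider a complete binary tree in which every internal node holds an element of $\cU$ and has outgoing edges marked $0$ and $1$. It is a \emph{mistake tree} if, for each root-to-leaf path, some concept labels the elements on the path as the path's edges prescribe. We write $\LS(\cC,\cU)$ for the maximum depth of a mistake tree.
\end{definition}

We give the empty class dimension $0$. An $\alpha$-approximation of a dimension $d$ is a number in $[\alpha d,d]$.

An \emph{online learner} receives elements one at a time. It predicts the label of each under an unknown target concept, and is then told the true label.

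\begin{fact}[\cite{Lit88}]\label{fact:learner}
We have $\VC(\cC,\cU)\le\LS(\cC,\cU)$. If a deterministic learner makes at most $M$ mistakes for every target in $\cC$ and every sequence of elements, then $\LS(\cC,\cU)\le M$.
\end{fact}

\begin{proof}
A shattered set gives a mistake tree with one element per level. Given a mistake tree, walk down from the root, always taking the edge opposite to the learner's prediction. Some concept agrees with the resulting path, and for that target the learner errs at every step.
\end{proof}

\subsection{3SAT and Hardness Hypotheses}

We assume that a 3CNF formula has no empty or repeated clauses, so a formula on $n$ variables has at most $(2n)^3$ clauses. ETH~\cite{IP01}, in the form used in~\cite{MR17}, says that satisfiability of such formulas cannot be decided in time $2^{o(n)}$. Almost-ETH says that it cannot be decided in time $2^{O(n^{1-c})}$ for any constant $c>0$. The randomized versions say the same of algorithms with error probability at most $1/3$.

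\subsection{Useful Lemmata}

We need two textbook facts about codes, and we prove both. The first is the Reed--Solomon property.

\begin{lemma}\label{lem:rs}
Let $\F=\{\alpha_1,\dots,\alpha_k\}$ be a field of size $k$, and let $v_i=(1,\alpha_i,\dots,\alpha_i^{r-1})\in\F^r$. A proper subspace of $\F^r$ contains $v_i$ for fewer than $r$ indices $i$.
\end{lemma}

\begin{proof}
Some nonzero linear form vanishes on the subspace. Its value at $v_i$ is the value at $\alpha_i$ of a fixed nonzero polynomial of degree less than $r$.
\end{proof}

The second is the Johnson bound for a Reed--Solomon code concatenated with the Hadamard code.

\begin{lemma}\label{lem:list}
Let $0<\delta<1/2$, let $k\ge16/\delta^4$ be a power of $4$, and let $m\le k^6$. In time $k^{O(1)}$ one can construct $D_1,\dots,D_m\subseteq[k]$ such that, for every $H\subseteq[k]$, the list
\[
L(H)=\{j\in[m] : |H\sd D_j|>(1/2+\delta)k\}
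\]
has at most $1/\delta^2$ members.
\end{lemma}

\begin{proof}
Let $q=\sqrt k\ge4/\delta^2$. Identify $[k]$ with $\F_q\times\F_q$, and fix a basis of $\F_q$ over $\F_2$, so that any $y,z\in\F_q$ have a dot product $z\cdot y\in\F_2$. There are $q^{12}=k^6$ polynomials over $\F_q$ of degree at most $11$; take distinct ones $f_1,\dots,f_m$. Define $w_j\in\{\pm1\}^k$ by
\[
w_j(x,y)=(-1)^{f_j(x)\cdot y},
\]
and let $D_j$ be the set of positions where $w_j=1$. For $j\ne j'$, summing first over $y$ gives
\[
\langle w_j,w_{j'}\rangle=q\,|\{x: f_j(x)=f_{j'}(x)\}|\le11q\le3\delta^2k .
\]
Given $H$, let $h\in\{\pm1\}^k$ equal $-1$ exactly on $H$, and let $\ell=|L(H)|$. Every $j\in L(H)$ has $\langle h,w_j\rangle=2|H\sd D_j|-k>2\delta k$. By Cauchy--Schwarz,
\[
(2\delta k\ell)^2\le\|h\|^2\,\Big\|\sum_{j\in L(H)}w_j\Big\|^2\le k\,(k\ell+3\delta^2k\ell^2).
\]
This simplifies to $\delta^2\ell^2\le\ell$.
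\end{proof}

\section{Inapproximability of VC Dimension and Littlestone's Dimension}\label{sec:main}

Both main theorems follow from the next statement.

\begin{theorem}\label{thm:red}
There is a deterministic reduction that takes a 3CNF formula $\varphi$ on $n$ variables and a parameter $\delta\in(0,1/4)$ with $1/\delta$ an integer, and outputs a universe $\cU$, a concept class $\cC$ and an integer $k=\Theta(\sqrt n/\delta^4)$ with the following properties.
\begin{itemize}
\item (Size) The running time, and hence $|\cU|+|\cC|$, is at most $k^{O(k)}$.
\item (Completeness) If $\varphi$ is satisfiable, then $\VC(\cC,\cU)\ge k$.
\item (Soundness) If $\varphi$ is unsatisfiable, then $\LS(\cC,\cU)\le(1/2+2\delta)k$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:vc} and~\ref{thm:ls}]
For large $n$, take $\delta=1/(2\lceil\log n\rceil)$. Then $N$ and the time of the reduction are at most $2^{O(\sqrt n\log^5n)}$. In particular $\log\log N<\log n$, so $1/\log\log N>2\delta$. By Fact~\ref{fact:learner}, both dimensions are at least $k$ if $\varphi$ is satisfiable, and both are at most $(1/2+2\delta)k$ otherwise. A $(1/2+1/\log\log N)$-approximation of either one therefore decides $\varphi$.

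If the approximation takes time $N^{o(\log N/(\log\log N)^{10})}$, we decide $\varphi$ in time $2^{o(n)}$, contrary to ETH. If it takes time $N^{O(\log^{1-c}N)}$ for a constant $c\in(0,1)$, we decide $\varphi$ in time
\[
2^{O((\sqrt n\log^5n)^{2-c})}\le2^{O(n^{1-c/3})},
\]
contrary to Almost-ETH. A randomized approximation algorithm gives a randomized algorithm for 3SAT with the same error probability.
\end{proof}

The choice of $\delta$ is not delicate: any $\delta=n^{-o(1)}$ keeps the size at $2^{n^{1/2+o(1)}}$.

\subsection{A First Attempt (and Why It Fails)}

This subsection is only motivation. Arrange the variables in an $r\times r$ array, and let the element $(i,a)$ assert that column $i$ equals $a$. Let each $H\subseteq[r]$ test a single clause. A concept consists of $H$ and values, satisfying that clause, for the at most three rows that it touches. The concept contains $(i,a)$ if $i\in H$ and $a$ agrees with those rows.

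This class has size $2^{O(r)}$, and the $r$ columns of a satisfying assignment are shattered. But take an assignment that violates just one clause, and discard a column containing a variable of that clause. The other $r-1$ columns are still shattered, since a concept that tests the clause can flip the variable unnoticed.

We make two changes. Lemma~\ref{lem:rs} adds redundant columns, so that discarding columns no longer hides a variable. Lemma~\ref{lem:list} chooses the tests, so that one violated clause costs almost half of the dimension.

\subsection{The Final Reduction}

The construction appears in Figure~\ref{fig:red}. Lemma~\ref{lem:list} applies there because $m\le8n^3\le8r^6\le k^6$.

\begin{figure}[ht]
\begin{framed}
Input: A 3CNF formula $\varphi$ with $n$ variables and clauses numbered $1,\dots,m$, and a parameter $\delta$.\\
Output: A universe $\cU$, a concept class $\cC$ and an integer $k$.
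\begin{itemize}
\item Let $r=\lceil\sqrt n\,\rceil$, let $k$ be the least power of $4$ with $k\ge16r/\delta^4$, and let $\F$ be the field of size $k$. Take $v_1,\dots,v_k\in\F^r$ from Lemma~\ref{lem:rs}. Take $D_1,\dots,D_m$ and the lists $L(H)$ from Lemma~\ref{lem:list}.
\item Place the variables in distinct cells of an $r\times r$ array. Read every matrix $X\in\F^{r\times r}$ as an assignment, in which a variable is true if and only if its entry is nonzero.
\item For $H\subseteq[k]$, let $R(H)\subseteq[r]$ be the set of rows that contain a variable of a clause in $L(H)$.
\item The universe is $\cU=[k]\times\F^r$.
\item For every $H\subseteq[k]$ and every $X\in\F^{r\times r}$ that satisfies all clauses in $L(H)$, define the linear subspace
\[
V_{H,X}=\{(v,a)\in\F^r\times\F^r : a_t=(Xv)_t\text{ for all }t\in R(H)\},
\]
and include in $\cC$ the concept
\[
C_{H,X}=\{(i,a)\in\cU : i\in H\text{ and }(v_i,a)\in V_{H,X}\}.
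\]
\end{itemize}
\end{framed}
\caption{Reduction from 3SAT to both dimensions}
\label{fig:red}
\end{figure}

\paragraph{Output Size of the Reduction.}
We have $|\cU|=k^{r+1}\le k^k$. Both the condition on $X$ and the concept $C_{H,X}$ involve only the rows of $X$ in $R(H)$, so it suffices to enumerate matrices that vanish on the other rows. By Lemma~\ref{lem:list}, $|R(H)|\le3/\delta^2$. We therefore enumerate at most $2^k\cdot k^{3r/\delta^2}\le(2k)^k$ pairs $(H,X)$. Constructing the fields, checking a pair and computing an entry of the incidence matrix each take time $k^{O(1)}$.

\paragraph{Completeness.}
Let $X$ satisfy $\varphi$, and let $S=\{(i,Xv_i): i\in[k]\}$. For every $H\subseteq[k]$ the concept $C_{H,X}$ belongs to $\cC$, and $S\cap C_{H,X}=\{(i,Xv_i): i\in H\}$. Thus $S$ is shattered and $\VC(\cC,\cU)\ge k$.

\subsection{Soundness}

Since $3r\le\delta k$, the following lemma and Fact~\ref{fact:learner} finish the proof of Theorem~\ref{thm:red}.

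\begin{lemma}\label{lem:sound}
If $\varphi$ is unsatisfiable, then $\cC$ has a deterministic online learner that makes at most $3r+(1/2+\delta)k$ mistakes.
\end{lemma}

\begin{proof}
The learner keeps a subspace $W\subseteq\F^r\times\F^r$, initially $\{0\}$, and a set $G\subseteq[k]$, initially empty. On the element $(i,a)$, it predicts $1$ if and only if $i\in G$ and $(v_i,a)\in W$. After a mistake it performs one of two updates.
\begin{itemize}
\item \emph{Extend:} if $(v_i,a)\notin W$, it replaces $W$ by the span of $W$ and $(v_i,a)$.
\item \emph{Flip:} if $(v_i,a)\in W$, it replaces $G$ by $G\sd\{i\}$.
\end{itemize}
Let $P(W)=\{v:(v,a)\in W\text{ for some }a\}$. The first time an extension makes $P(W)=\F^r$, the learner takes one additional step.
\begin{itemize}
\item \emph{Reset:} for each standard basis vector $e_b$ of $\F^r$, it picks $y_b$ with $(e_b,y_b)\in W$, and forms the matrix $Y$ with columns $y_1,\dots,y_r$. It then picks a clause $j$ that $Y$ violates, and replaces $G$ by $D_j$.
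\end{itemize}
Such a clause exists because $\varphi$ is unsatisfiable. All choices are made by a fixed rule.

Fix a target $C_{H,X}\in\cC$ and any sequence of elements. Every mistake causes an extension or a flip, so it suffices to count these.

\emph{Part I: There are at most $2r$ extensions.}
An extension follows a wrong prediction of $0$. The element is therefore in $C_{H,X}$, and the added vector is in $V_{H,X}$. Hence
\begin{equation}\label{eq:inv}
W\subseteq V_{H,X}\quad\text{at all times.}
\end{equation}
Each extension increases $\dim W$, which cannot exceed $2r$.

\emph{Part II: Each flip removes an index from $G\sd H$.}
When $(i,a)$ causes a flip, we have $(v_i,a)\in W\subseteq V_{H,X}$. The prediction is then $1$ exactly when $i\in G$, and the true label is $1$ exactly when $i\in H$. They differ, so $i\in G\sd H$, and the flip removes it.

\emph{Part III: There are fewer than $r$ flips before the reset.}
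Here we count all flips if the reset never happens. By Part II, these flips have distinct indices $i$. Since $W$ only grows, all of their vectors $v_i$ lie in the subspace $P(W)$ as it stands at the last of these flips. This subspace is proper, so Lemma~\ref{lem:rs} gives the bound.

\emph{Part IV: There are at most $(1/2+\delta)k$ flips after the reset.}
By~\eqref{eq:inv}, $(e_b,y_b)\in V_{H,X}$ for every $b$. This says that $Y$ and $X$ agree on all rows in $R(H)$. Since $X$ satisfies every clause in $L(H)$, so does $Y$. The violated clause $j$ is therefore not in $L(H)$, which means that
\[
|H\sd D_j|\le(1/2+\delta)k .
\]
The reset makes $G=D_j$, so Part II gives the bound.

Adding the three counts, the learner makes at most $2r+r+(1/2+\delta)k$ mistakes.
\end{proof}

\section{Conclusion and Open Questions}

One deterministic reduction from 3SAT gives the factor $1/2+o(1)$ and the time bound $N^{\log^{1-o(1)}N}$ for both dimensions. It does not settle whether every constant factor needs this much time under a worst-case hypothesis such as Almost-ETH, a question that goes back to~\cite{MR17}. Our constant $1/2$ is the limiting list-decoding radius of binary codes, so passing it appears to need another way of choosing the tests. It would also be interesting to know whether the much larger gaps of~\cite{Man23} can be obtained from 3SAT without a PCP theorem.

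\end{document}
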